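# Can a Reformulation of Stochastic MPCC Problems Do Better than C- and A-Stationarity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often a smooth reformulation of complementarity constraints must accept a biactive point when the multipliers are random, as they are under sampling. We allow any sequence of smooth programs that approximates the complementarity set and does not depend on the problem data. Extra variables, penalty terms and coupling of the pairs are permitted. Acceptance refers to limits of approximate KKT points.

Suppose that $m$ pairs are biactive and their multipliers are almost surely nonzero. If the law of these multipliers is sign-symmetric, the acceptance probability is at least $2^{-m}$, and C-stationarity attains this bound. If instead the multiplier pairs are independent and all limits of the reformulation are weakly stationary, the least acceptance probability is attained by using C- or A-stationarity separately in each pair. Neither of these two hypotheses can be dropped. For centred Gaussian pairs, the best choice changes from C to A at correlation $1/2$.

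**Key Words:** Stochastic mathematical programming with complementarity constraints, C-stationarity, A-stationarity, Reformulation, Sample average approximation.

## 1 Introduction

Consider the one-stage stochastic mathematical program with complementarity constraints (SMPCC)

$$\min_{x\in\mathbb R^n} E[f(x,\xi)]\quad\text{subject to}\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge0. \tag{1.1}$$

Here $G$ and $H$ take values in $\mathbb R^l$, and the functions and their expectations are continuously differentiable in $x$. The model goes back to Birbil, Gürkan and Listes [2]. The sample average approximation (SAA) method replaces each expectation by a sample mean; see [12] for a penalized version.

C-stationarity is due to Scheel and Scholtes [13], and A-stationarity to Flegel and Kanzow [4]. Sur [17] proved that the SAA estimators of both types are consistent under constraint qualifications weaker than SMPCC-LICQ. He also suggested passing to an equivalent formulation in order to exploit this consistency. Both concepts, however, accept points that have feasible descent directions. This raises a quantitative question: *among all ways of reformulating the constraints, which one accepts a biactive point least often?*

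Earlier work mostly concerns particular formulations. The relaxation of Scholtes [14] has C-stationary limits, and Shikhman and Lämmel [15] relate its KKT points to the nondegenerate C-stationary points. The relaxations in [6] and [7] have M-stationary limits when solved exactly. Kanzow and Schwartz [8], whose work is closest to ours, showed that this advantage can be lost when the subproblems are solved approximately. Lämmel and Shikhman [10] keep it by using disjunctive subproblems, which lie outside our setting.

There are also two general results. Jongen, Rückmann and Shikhman [5] showed that C-stationary points govern the Morse theory of the feasible set, but a reformulation may change the topology of that set. Levin, Kileel and Boumal [11] showed that a parametrization by a manifold creates a spurious stationary point, for some linear objective, wherever the tangent cone is not a subspace. We know of no published bound on the acceptance probability that holds for all reformulations.

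We prove two such bounds, both sharp, for the schemes of Definition 2.2 and almost surely nonzero multipliers. If the law of the multipliers of $m$ biactive pairs is invariant under sign changes, every scheme accepts with probability at least $2^{-m}$. Strong and M-stationarity hold with probability only $4^{-m}$. For schemes whose limits are weakly stationary, and for independent multiplier pairs with otherwise arbitrary laws, the least probability is

$$\prod_{i=1}^m\min\{P(\text{pair } i\text{ has C-type signs}),\ P(\text{pair } i\text{ has A-type signs})\}.$$

These bounds do not follow from an analysis of one pair, because a scheme that couples the pairs need not contain any product of C- and A-stationarity. Our proof attaches a cochain complex to each multiplier and links the complexes by Mayer–Vietoris sequences. The construction is modelled on the microlocal Morse lemma of Kashiwara and Schapira [9], although no sheaf theory is needed. The first counting step is the familiar minimum-distance argument for product codes.

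Section 2 gives the definitions and three examples. Section 3 proves the bounds and applies them to an SAA problem. Section 4 concludes.

## 2 Stationarity Concepts and Reformulation Schemes

Let $L=\{(a,b):a,b\ge0,\ ab=0\}$ and $\mathcal L=L^l$. A vector $z\in\mathbb R^{2l}$ has $l$ *pairs* $z^{(i)}$ and $2l$ *coordinates* $z_j$. The two coordinates of a pair are *partners*. Problem (1.1) and its SAA problems all have the form

$$\min f_0(x)\quad\text{subject to}\quad F(x)\in\mathcal L. \tag{2.1}$$

**Definition 2.1.** Let $x$ be feasible and $z=F(x)$. A *multiplier* at $x$ is a vector $\lambda$ such that $\nabla f_0(x)=\nabla F(x)^T\lambda$ and $\lambda_jz_j=0$ for all $j$. The point is *weakly stationary* if it has a multiplier. Pair $i$ is *biactive* if $z^{(i)}=0$. The point is strongly, C- or A-stationary if some multiplier has all its biactive pairs in, respectively,

$$\mathbb R^2_+,\qquad \mathsf C=\{(a,b):ab\ge0\},\qquad \mathsf A=\{(a,b):a\ge0\text{ or }b\ge0\}.$$

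**Definition 2.2.** A *scheme* is a sequence of $C^1$ maps

$$g_k:O_k\to\mathbb R^{q_k},\qquad \pi_k:O_k\to\mathbb R^{2l},\qquad p_k:O_k\to\mathbb R,$$

where $O_k$ is an open subset of a Euclidean space, or a finite disjoint union of such sets. With $Y_k=\{y\in O_k:g_k(y)\le0\}$, we require the following.

(S1) The set $\{y\in Y_k:|\pi_k(y)|\le c,\ p_k(y)\le1\}$ is compact for every $k$ and $c$.

(S2) For each $z\in\mathcal L$ there are $y_k\in Y_k$ with $\pi_k(y_k)\to z$ and $p_k(y_k)\to0$.

(S3) If $y_k\in Y_k$, $p_k(y_k)\le1$ and $\pi_k(y_k)\to z$ along a subsequence, then $z\in\mathcal L$ and $\liminf p_k(y_k)\ge0$.

A scheme replaces (2.1) by the programs

$$\min f_0(x)+p_k(y)\quad\text{subject to}\quad F(x)=\pi_k(y),\quad y\in Y_k. \tag{2.2}$$

The definition covers relaxations, smoothings, penalty methods and lifted or mixed-binary formulations that satisfy (S1)–(S3). Equations are written as two inequalities.

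We call $y\in Y_k$ *stationary* for a $C^1$ function $h$ if there are $y^n\to y$ and $\mu^n\ge0$ with

$$\nabla h(y^n)+\nabla g_k(y^n)^T\mu^n\to0,\qquad \sum_i\mu_i^n|g_{k,i}(y^n)|\to0 .$$

This is the complementary approximate KKT condition of [1]. It depends on $h$ only through $\nabla h(y)$. When the active constraint gradients are linearly independent, it is the KKT condition.

**Definition 2.3.** The *limit set* $\Lambda$ of a scheme consists of all subsequential limits of $(\pi_k(y_k),\lambda_k)$, where $y_k$ is stationary for $p_k+\lambda_k\cdot\pi_k$ and $p_k(y_k)\le1$. The scheme *accepts* $x$ if $x$ has a multiplier $\lambda$ with $(F(x),\lambda)\in\Lambda$. The scheme is *sound* if $\lambda_jz_j=0$ for all $(z,\lambda)\in\Lambda$ and all $j$.

The set $\Lambda$ is closed. Soundness says that the limits of the scheme are at least weakly stationary.

**Remark 1.** Suppose that $x$ is accepted, and take $\lambda_k$ as the multiplier of the linking equation in (2.2). Along a subsequence, $(x,y_k)$ then satisfies the first-order conditions of (2.2) with errors tending to zero. This remains true almost surely when the data are sample means of size $k$ whose values and gradients at $x$ obey the strong law. Conversely, a sound scheme accepts every limit of such approximate solutions of (2.2), provided $\lambda_k$ is bounded and $p_k(y_k)\le1$.

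Fix $z^*\in\mathcal L$ with $m$ biactive pairs. Fix also multipliers $\nu$ for the other pairs, with $\nu_jz_j^*=0$. We study the closed set

$$D=\{v\in\mathbb R^{2m}:(z^*,(v,\nu))\in\Lambda\}$$

of accepted biactive multipliers. Under LICQ the multiplier is unique, and acceptance means exactly that $v\in D$. Without LICQ, further multipliers can only help acceptance, so the lower bounds below still apply.

**Example 2.1.** Let $l=1$, $z^*=0$ and $p_k=0$.

The *smoothing* scheme has $Y_k=\mathbb R$ and $\pi_k(y)=(e^y/k,e^{-y}/k)$; compare [3]. Its stationary points satisfy $\lambda_1z_1=\lambda_2z_2$. Hence it is sound and $D=\mathsf C$.

The *branching* scheme is the disjoint union of two copies of $\{t\ge0\}$, mapped linearly onto the half-axes $L_1$ and $L_2$ of $L$. The origin is stationary on $L_j$ exactly when $\lambda_j\ge0$. Hence this scheme is sound and $D=\mathsf A$.

For general $l$ we may use one of these two schemes in each pair. The result is sound, and $D$ is the corresponding product of copies of $\mathsf C$ and $\mathsf A$.

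**Example 2.2.** Let $l=2$ and $z^*=0$. Take the disjoint union of the three pieces (smoothing)$\times L_1$, $L_1\times L_2$ and $L_2\times L_2$. This scheme is sound, and

$$D=\big(\mathsf C\times\{(a,b):a\ge0\}\big)\cup\big(\mathsf A\times\{(a,b):b\ge0\}\big).$$

The set $D$ omits the points $(1,1;-1,-1)$, $(-1,-1;-1,1)$ and $(1,-1;1,-1)$. Each of the four products of $\mathsf C$ and $\mathsf A$ contains one of them. If $v$ is uniform on these three points, the coupled scheme never accepts, while every product scheme accepts with probability $1/3$.

**Example 2.3.** Let $l=1$ and $z^*=0$. Take the disjoint union of $L_2$, with no penalty, and the smoothing curve, with penalty $p_k=z_2$. Then

$$D=\{v:v_2\ge0\}\cup\{v:(v_1,v_2+1)\in\mathsf C\}.$$

This set omits both $(1,-2)\in\mathsf A$ and $(-1,-\tfrac12)\in\mathsf C$. The scheme is not sound, since $((0,\tfrac12),(0,-1))\in\Lambda$.

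## 3 Optimality of C- and A-Stationarity

We use Alexander–Spanier cochains $\bar C^*$ and cohomology $\bar H^*$ with real coefficients [16, Chapter 6]. The $0$-cochains are the real functions on the space. Besides homotopy invariance and exactness, we need two properties of compact pairs.

- *Excision.* An inclusion $(X',Z')\subset(X,Z)$ with $X'\setminus Z'=X\setminus Z$ induces an isomorphism in cohomology.
- *Continuity.* The cohomology of the intersection of a decreasing sequence of pairs is the direct limit of their cohomologies.

Let $B$ be the closed ball of radius $r$ about $z^*$, where $r$ is chosen later. For continuous $u:B\to(-\infty,1)$, put

$$Y_k(u)=\{y\in Y_k:\pi_k(y)\in B,\ p_k(y)\le u(\pi_k(y))\}.$$

This set is compact by (S1). We begin with a deformation lemma that needs no constraint qualification.

**Lemma 3.1.** Fix $k$. Let $u$ and $e\ge0$ be $C^1$ near $B$, with $\operatorname{supp}e\subset\operatorname{int}B$ and $u+e<1$ on $B$. Put $h_s=p_k-(u+se)\circ\pi_k$. Suppose that for no $s\in[0,1]$ does $h_s$ have a stationary point $y$ with $h_s(y)=0$ and $\pi_k(y)\in\operatorname{supp}e$. Then $\bar H^*(Y_k(u+e),Y_k(u))=0$.

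**Proof.** We may treat each Euclidean part of $O_k$ separately. Write $Y^s=Y_k(u+se)$. By compactness of $[0,1]$ and the exact sequence of a triple, it suffices to fix $s_0$ and prove $\bar H^*(Y^t,Y^s)=0$ for all $s<t$ near $s_0$.

Define
$$Z=\{y\in Y_k:\pi_k(y)\in\operatorname{supp}e,\ h_{s_0}(y)=0\},\qquad V=\sum_i\max(g_{k,i},0)^2.$$
The set $Z$ is compact. Let $Z_a$ be its closed $a$-neighbourhood. For some $a>0$ we have $Z_{2a}\subset\pi_k^{-1}(\operatorname{int}B)$ and

$$|\nabla(h_{s_0}+\kappa V)(y)|\ge2a\quad\text{whenever }\kappa>0,\ y\in Z_{2a},\ \kappa V(y)\le2a. \tag{3.1}$$

Otherwise there would be $\kappa_n>0$ and $y^n\to y\in Z$ with $\kappa_nV(y^n)\to0$ and $\nabla(h_{s_0}+\kappa_nV)(y^n)\to0$. The multipliers $2\kappa_n\max(g_{k,i}(y^n),0)$ would then make $y$ stationary for $h_{s_0}$.

Let $M\ge1$ bound every $|\nabla h_s|$ on $Z_{2a}$, and put $\tau=a/(2M)$. Every $y\in Y^t\setminus Y^s$ satisfies $\pi_k(y)\in\operatorname{supp}e$ and $0<h_s(y)\le(t-s)\max e$. Therefore, for $s<t$ close enough to $s_0$:

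- $\nabla h_s$ and $\nabla h_t$ are within $a/2$ of $\nabla h_{s_0}$ on $Z_{2a}$;
- $Y^t\setminus Y^s\subset Z_{a/2}$, and $h_s\le a\tau$ on $Y^t\setminus Y^s$.

Fix $\kappa$. Smooth and cut off the normalized negative gradient in (3.1). This gives a smooth vector field of norm at most one, supported in $\operatorname{int}Z_{2a}$, along which $h_s+\kappa V$ and $h_t+\kappa V$ do not increase. Both decrease at rate at least $a$ on $Z_a\cap\{\kappa V\le a\}$.

Follow the flow for time $\tau$ from a point of $Y^t$. Since $V$ starts at zero, neither $h_s$ nor $h_t$ exceeds its initial value, and $\kappa V\le M\tau\le a$ throughout. A trajectory starting in $Y^t\setminus Y^s$ stays in $Z_a$, so it ends with $h_s\le0$. Put

$$P^s_\kappa=\{y\in Y^1\cup Z_{2a}:h_s(y)\le0,\ \kappa V(y)\le a\}.$$

We have shown that the inclusion $(Y^t,Y^s)\subset(P^t_\kappa,P^s_\kappa)$ is homotopic to a map into $P^s_\kappa$. It therefore induces zero in cohomology. As $\kappa\to\infty$, these compact pairs decrease to $(Y^t,Y^s)$. Continuity completes the proof. ∎

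To pass to the limit in $k$, define the cochain complex

$$\mathcal G(u)=\varinjlim_{\delta\downarrow0}\ \Big(\prod_k\bar C^*(Y_k(u+\delta))\Big/\bigoplus_k\bar C^*(Y_k(u+\delta))\Big).$$

Thus an element is a sequence of cochains, where we may discard finitely many terms and decrease $\delta$. Both limiting operations are exact, so they commute with cohomology.

For $w\le u$ on $B$, the restriction $\mathcal G(u)\to\mathcal G(w)$ is onto. Its kernel $\mathcal G(u,w)$ is the same limit of relative cochain complexes. We write $\vee$ and $\wedge$ for maximum and minimum, and record two facts.

(F1) Suppose $u'\le u$ on $\mathcal L\cap B$. By (S3), $Y_k(u'+\delta')\subset Y_k(u+\delta)$ for $\delta'<\delta$ and large $k$. This defines a restriction $\mathcal G(u)\to\mathcal G(u')$, compatible with composition. In particular, $\mathcal G(u)$ depends only on the values of $u$ on $\mathcal L\cap B$. If these values are negative, (S3) gives $\mathcal G(u)=0$.

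(F2) The square of restrictions formed by $\mathcal G(u\vee u')$, $\mathcal G(u)$, $\mathcal G(u')$ and $\mathcal G(u\wedge u')$ has acyclic total complex. This is the Mayer–Vietoris property. It follows from excision, because $\vee$ and $\wedge$ give the union and intersection of the sets $Y_k(\cdot)$.

**Lemma 3.2.** Let $u_0,u_1<1$ be $C^1$ near $B$ and equal on $\partial B$. Put $u_s=(1-s)u_0+su_1$. Suppose that $(z,-\nabla u_s(z))\notin\Lambda$ whenever $s\in[0,1]$, $z\in B$ and $u_0(z)\ne u_1(z)$. Then $\mathcal G(u_0\vee u_1,u_0)$ and $\mathcal G(u_0\vee u_1,u_1)$ are acyclic.

**Proof.** By symmetry, consider the first complex. For small $\delta>0$, choose a $C^1$ function $\vartheta$ with $0\le\vartheta'\le1$, with $\vartheta=0$ on $(-\infty,\delta/4]$, and with $\vartheta'=1$ on $[\delta/2,\infty)$. Put $e=\vartheta(u_1-u_0)$ on $B$, and extend it by zero.

At each point of $B$, the gradient of $u_0+\delta+se$ equals $\nabla u_{s'}$ for some $s'\in[0,1]$. Hence Lemma 3.1 applies to $u_0+\delta$ and $e$ for all large $k$. Otherwise the offending points would have a subsequential limit $(z,-\nabla u_{s'}(z))\in\Lambda$ with $u_1(z)-u_0(z)\ge\delta/4$. Moreover,

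$$(u_0\vee u_1)+\delta/2\ \le\ u_0+\delta+e\ \le\ (u_0\vee u_1)+\delta .$$

So, for large $k$, restriction of relative cohomology from level $\delta$ to level $\delta/2$ factors through
$$\bar H^*(Y_k(u_0+\delta+e),Y_k(u_0+\delta))=0.$$
The direct limit therefore vanishes. ∎

A *box* is a set $Q=\prod_{j=1}^{2m}\{v_j^-,v_j^+\}$ with $v_j^-<0<v_j^+$. Its points are *vertices*, and $v^+$ denotes the positive vertex. A *line* consists of four vertices that agree outside one pair.

A set $J$ of biactive coordinates is *admissible* if it contains at most one coordinate of each pair and

$$v_j^-+\sum_{j'\in J\setminus\{j\}}v_{j'}^+<0\qquad\text{for all }j\in J. \tag{3.2}$$

The empty set and all singletons are admissible. Let $J'$ denote the set of partners of the coordinates in $J$.

**Lemma 3.3.** Let $Q$ be a box, and let $W\supset Q$ be a finite set of vectors with nonzero coordinates. There is a set $\Sigma\subset Q$ with the following properties.

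(a) $\Sigma\subset D$.

(b) No line contains exactly one member of $\Sigma$.

(c) For every admissible $J$, some member of $\Sigma$ is negative on $J'$ and positive on all pairs that $J$ does not meet.

(d) If the scheme is sound, $D$ contains every point of $W$ that lies in the same orthant as a member of $\Sigma$.

**Proof.** *Construction of $\Sigma$.* Put

$$\varphi_v(z)=(v,\nu)\cdot(z-z^*)+|z-z^*|^2 .$$

Choose $r\in(0,1)$ smaller than every positive coordinate of $z^*$. Take it so small that, for every $v\in W$:

- $|\varphi_v|\le1/4$ on $B$, and $|v_j|>3r$ for all $j$;
- if $v\notin D$, there is no $(z,\lambda)\in\Lambda$ with $z\in B$ and $|\lambda-(v,\nu)|\le3r$.

The second requirement can be met because $\Lambda$ is closed. Let $z_\beta$ be the vector of biactive coordinates of $z$. On $\mathcal L\cap B$ the term containing $\nu$ vanishes, so there

$$\varphi_v(z)=v\cdot z_\beta+|z-z^*|^2. \tag{3.3}$$

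Let $\chi$ be smooth, with values in $[0,1]$ and support in $\operatorname{int}B$, and equal to one for $|z-z^*|\le r/2$. Choose $\eta\in(0,r^2/4)$ with $2\eta|\nabla\chi|\le r$.

Let $v^{[j]}$ be the vertex whose only negative coordinate is $j$. For admissible $J$, put $z^J=z^*+t\mathbf 1_J\in\mathcal L$. By (3.2) and (3.3), we can choose $t>0$ and then $\varepsilon\in(0,\eta)$ so small that, for all admissible $J$,

$$|z^J-z^*|\le r/2,\qquad\varphi_{v^+}(z^J)<\eta,\qquad\varphi_{v^{[j]}}(z^J)<-\varepsilon\quad(j\in J). \tag{3.4}$$

Put $b=(\eta+\varepsilon)\chi$ and define

$$K(\varphi)=\mathcal G(\eta-\varphi,\ \eta-\varphi-b),\qquad K(v)=K(\varphi_v).$$

Let $\Sigma$ be the set of vertices $v$ for which $K(v)$ is not acyclic.

*Proof of (a).* For $s\in[0,1]$, the gradient of $\varphi_v+sb$ on $B$ is within $3r$ of $(v,\nu)$. Lemma 3.2 therefore shows that $K(v)$ is acyclic for every $v\in W\setminus D$.

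*Proof of (b).* By (3.3) and (F1), there is a restriction $K(v)\to K(v')$ whenever $v\le v'$. These maps form a commutative cube indexed by $Q$.

Label the vertices of a line by their signs in the varying pair. At a point of $\mathcal L$, at most one coordinate of this pair is nonzero, and that coordinate is positive. Hence

$$\varphi_{+-}\vee\varphi_{-+}=\varphi_{++},\qquad\varphi_{+-}\wedge\varphi_{-+}=\varphi_{--}\qquad\text{on }\mathcal L\cap B.$$

Apply (F2) to the functions $\eta-\varphi$ and to the functions $\eta-\varphi-b$. It follows that the square of complexes $K$ on any line has acyclic total complex. If three of its terms are acyclic, so is the fourth.

*Proof of (c).* For $R\subset J'$, consider the subcube in which the coordinates in $J$ vary, those in $R$ are negative, and all others are positive. Let $T(R)$ be its total complex. A term with $s$ negative coordinates in $J$ is shifted down by $s$ degrees.

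Let $j'\in J'\setminus R$. The cone of the restriction $T(R\cup\{j'\})\to T(R)$ is the total complex of a cube in which both coordinates of the pair of $j'$ vary. It has a finite filtration whose quotients are shifted total complexes of lines, so it is acyclic. Therefore $T(J')$ and $T(\emptyset)$ have the same cohomology.

The terms of $T(J')$ belong to exactly the vertices described in (c). It thus suffices to show that $T(\emptyset)$ is not acyclic.

The function $\eta-\varphi_{v^+}-b$ is negative on $\mathcal L\cap B$. Indeed, it is at most $-\varepsilon$ where $|z-z^*|\le r/2$, and at most $\eta-r^2/4$ elsewhere. By (F1), the constant function $1$ is a cocycle of $K(v^+)$, and hence of $T(\emptyset)$.

By (S2), choose $y_k$ with $\pi_k(y_k)\to z^J$ and $p_k(y_k)\to0$. By (3.4), for large $k$,

$$y_k\in Y_k(\eta-\varphi_{v^+}),\qquad y_k\in Y_k(\eta-\varphi_{v^{[j]}}-b)\quad(j\in J).$$

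Consider any coboundary of degree zero in $T(\emptyset)$. Its $K(v^+)$ component is a signed sum of restrictions of $0$-cochains of the complexes $K(v^{[j]})$, $j\in J$. Each of these vanishes at $y_k$ for large $k$, whereas the constant $1$ does not. So $1$ is not a coboundary, and (c) follows.

*Proof of (d).* Take two points of $W$ in the same orthant. We show that the cohomology of $K(v)$ is constant along the segment joining them. Together with the proof of (a), this gives (d).

Let $\tilde\chi$ be smooth, equal to one on $\operatorname{supp}\chi$, and supported in $\operatorname{int}B$. For $v,v'$ on the segment, put

$$\psi=\varphi_v+\tilde\chi\,(v'-v)\cdot z_\beta .$$

All coordinates on the segment exceed $3r$ in absolute value. Hence, if $|v'-v|$ is below a uniform positive bound, the biactive components of

$$\nabla\big((1-s)\varphi_v+s\psi+s'b\big),\qquad s,s'\in[0,1],$$

are nonzero throughout $B$. Where $\psi\ne\varphi_v$, we have $z_\beta\ne0$. Soundness then shows that no such point, paired with one of these gradients, belongs to $\Lambda$.

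Apply Lemma 3.2 to $\eta-\varphi_v$ and $\eta-\psi$, and again after subtracting $b$ from both. The five lemma shows that $K(\varphi_v)$, $K(\varphi_v\wedge\psi)$ and $K(\psi)$ have the same cohomology.

Finally, $\psi=\varphi_{v'}$ on $\operatorname{supp}b$. By excision, $K(\psi)$ and $K(\varphi_{v'})$ both have the cohomology of $K(\psi\vee\varphi_{v'})$. Finitely many such steps cover the segment. ∎

The first bound holds for every scheme, sound or not.

**Theorem 3.1.** Consider any scheme, and let $m\ge1$.

(i) In every box, $D$ contains all $2^m$ vertices that lie in $\mathsf C^m$, or it contains at least $3\cdot2^{m-1}$ vertices.

(ii) Let $v$ be random, with almost surely nonzero coordinates. Suppose that its law is invariant under changing the sign of any one coordinate. Then

$$P(v\in D)\ge2^{-m},$$

with equality for the smoothing scheme. If $v$ has a positive density, equality holds exactly when $D$ and $\mathsf C^m$ differ by a null set.

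**Proof.** Take $\Sigma$ from Lemma 3.3 with $W=Q$. Property (c), with $J=\emptyset$, gives $v^+\in\Sigma$.

Any nonempty set with property (b) has at least $2^m$ members. Indeed, the first pair takes at least two values on such a set. Fixing one of these values leaves a nonempty set with property (b) in $m-1$ pairs, and induction applies.

The same argument gives $|\Sigma|\ge3\cdot2^{m-1}$ if some pair takes at least three values on $\Sigma$. Otherwise each pair takes exactly two values, one of which has signs $(+,+)$. Apply (c) to each of the two singletons in that pair. The second value must then be negative in both coordinates. Hence $\Sigma\subset Q\cap\mathsf C^m$, and the two sets coincide by cardinality. This proves (i).

For (ii), condition on the absolute values of the coordinates of $v$. Then $v$ is uniform on the $4^m$ vertices of a box, and at least $2^m$ of these lie in $D$. Equality forces exactly $2^m$ vertices to lie in $D$ for almost every such box. By (i), they are the vertices in $\mathsf C^m$. The remaining assertions follow from Example 2.1 and $P(v\in\mathsf C^m)=2^{-m}$. ∎

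The number $3\cdot2^{m-1}$ is also sharp, as $D=\mathsf A\times\mathsf C^{m-1}$ shows. For sound schemes we obtain whole orthants and can dispense with symmetry.

**Theorem 3.2.** Consider a sound scheme.

(i) Choose at most one coordinate from each biactive pair. Then $D$ contains an orthant that is negative in the chosen coordinates and positive in all pairs from which nothing was chosen.

(ii) Let $v$ have independent pairs and almost surely nonzero coordinates. Then

$$P(v\in D)\ \ge\ \prod_{i=1}^m\min\big\{P(v^{(i)}\in\mathsf C),\ P(v^{(i)}\in\mathsf A)\big\}. \tag{3.5}$$

Equality is attained by smoothing in the pairs where the first probability is the smaller one, and branching in the others.

**Proof.** Take the box $Q=\{-m,1\}^{2m}$. Every set $J$ with at most one coordinate from each pair satisfies (3.2). Form $W$ by adding to $Q$ one point outside $D$ from each open orthant not contained in $D$. By Lemma 3.3(d), the orthant of every member of $\Sigma$ lies in $D$. Assertion (i) now follows from Lemma 3.3(c).

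For (ii), identify $\Sigma$ with a set of sign patterns. By Lemma 3.3(c), it meets every product of $m$ factors chosen from

$$\{++\},\qquad\{+-,\,--\},\qquad\{-+,\,--\}. \tag{3.6}$$

We prove by induction on $m$ that every set of patterns with this property has probability at least the right-hand side of (3.5). The case $m=0$ is trivial.

Let $c$ be the bound for pairs $2,\dots,m$. For a pattern $\sigma$ of the first pair, let $w_\sigma$ be its probability. Let $x_\sigma$ be the probability, under the law of the remaining pairs, of the slice $\{\sigma':(\sigma,\sigma')\in\Sigma\}$.

For each set in (3.6), the union of the corresponding slices has the same intersection property in $m-1$ pairs. Therefore

$$x_{++}\ge c,\qquad x_{+-}+x_{--}\ge c,\qquad x_{-+}+x_{--}\ge c.$$

By independence, the probability of $\Sigma$ is

$$\begin{aligned}\sum_\sigma w_\sigma x_\sigma&\ge w_{++}c+(w_{+-}+w_{-+})\max(c-x_{--},0)+w_{--}x_{--}\\&\ge c\,\big(w_{++}+\min\{w_{--},\,w_{+-}+w_{-+}\}\big).\end{aligned}$$

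The last factor is $\min\{P(v^{(1)}\in\mathsf C),P(v^{(1)}\in\mathsf A)\}$. This proves (3.5), and Example 2.1 gives attainment. ∎

Example 2.2 shows that (3.5) fails without independence. Example 2.3, with equal mass on the two omitted points, shows that it fails without soundness. In both cases the left-hand side is zero and the right-hand side is positive.

We finish with the SMPCC problem

$$\min_{x\in\mathcal L}\ E\big[\tfrac12|x-\xi|^2\big],\qquad E\xi=0,\quad E|\xi|^2<\infty. \tag{3.7}$$

SMPCC-LICQ holds everywhere, and the origin is the only weakly stationary point. Up to a constant, the SAA objective is $\frac12|x-\bar\xi_N|^2$, where $\bar\xi_N$ is the mean of $N$ independent copies of $\xi$.

**Theorem 3.3.** Fix $N\ge1$. Let $n_{\rm acc}$ be the number of points of the SAA problem of (3.7) that a scheme accepts.

(i) Suppose that the coordinates of $\xi$ are independent, symmetric and atomless. The minimum of $E[n_{\rm acc}]$ over all schemes is $(3/2)^l$. The expected number of local minimizers is $(5/4)^l$.

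(ii) Suppose that the pairs of $\xi$ are independent nondegenerate Gaussian vectors, with correlations $\rho_i$. The minimum of $E[n_{\rm acc}]$ over all sound schemes is

$$\prod_{i=1}^l\Big(1+\min\Big\{\frac12+\frac{\arcsin\rho_i}{\pi},\ \frac34-\frac{\arcsin\rho_i}{2\pi}\Big\}\Big).$$

It is attained by using C-stationarity where $\rho_i\le1/2$ and A-stationarity where $\rho_i>1/2$.

**Proof.** Choose a set $\beta$ of pairs to be biactive, and choose one coordinate in each remaining pair to be positive. There are $2^{l-|\beta|}$ choices for each $\beta$.

A weakly stationary point with this pattern exists exactly when the chosen coordinates of $\bar\xi_N$ are positive. This has probability $2^{-(l-|\beta|)}$, and the point is then unique. The point $z^*$ and the multipliers $\nu$ depend only on the pairs of $\bar\xi_N$ outside $\beta$. The biactive multiplier is $v=-(\bar\xi_N)_\beta$, which is independent of those pairs.

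Condition on the pairs outside $\beta$ and apply Theorem 3.1 or Theorem 3.2. When $\beta$ is empty, use Lemma 3.3(a) and (c) with $J=\emptyset$. The conditional acceptance probability is at least $\prod_{i\in\beta}c_i$. Here $c_i=1/2$ in case (i), and $c_i$ is the $i$th factor of (3.5) in case (ii). Summing gives

$$E[n_{\rm acc}]\ge\sum_\beta\prod_{i\in\beta}c_i=\prod_{i=1}^l(1+c_i).$$

The product schemes of Example 2.1 attain all these conditional bounds simultaneously.

In case (i), a weakly stationary point is almost surely a local minimizer exactly when $v$ is positive. Replacing $c_i$ by $1/4$ gives $(5/4)^l$.

In case (ii), each of the patterns $++$ and $--$ has probability $\frac14+\frac1{2\pi}\arcsin\rho_i$. This yields the two expressions in the minimum. They are equal when $\arcsin\rho_i=\pi/6$, that is, when $\rho_i=1/2$. ∎

## 4 Conclusion

C- and A-stationarity are optimal among the first-order limits of the reformulations considered here. With sign-symmetric multipliers, no scheme accepts a biactive point less often than C-stationarity does. With independent multiplier pairs, no sound scheme does better than choosing between C and A in each pair. Extra variables, penalties and coupling bring no gain in either case. Methods that adapt the reformulation to the problem data, or that use second-order or combinatorial tests, are not covered by these bounds.

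For dependent pairs, coupling can be strictly better, as Example 2.2 shows. We have not determined the least acceptance probability for a general joint law, even a Gaussian one.
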